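# Sampling the maximum dispersion problem in sparse and dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that uniform vertex sampling preserves the maximum dispersion (heaviest $s$-subgraph) problem up to a relative error, in any $n$-vertex graph with weights in $[0,1]$. If some $s$-set has average weighted degree at least $d$, then $O(\eta^{-2}(n/d)\log^2 n)$ random vertices determine the optimum within a factor $1\pm\eta$, with probability $2/3$. A greedy algorithm extends any solution of the sample to the whole graph, with a corresponding bound on the expected loss. The sample size can also be bounded in terms of $s/n$, $d/s$ and $\eta$ alone. For small $d/s$ and $\eta$, that bound is optimal up to logarithmic factors, and up to a constant in two ranges of $s/n$. It gives a fully tolerant tester for cliques of size $\rho n$ which samples $\tilde O(\rho^3/\varepsilon^2)$ vertices, where $\varepsilon$ is the tolerance gap.

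*Keywords:* Dispersion problem; Densest subgraph; Sampling; Tolerant testing

## 1. Introduction

Let $G=(V,\omega)$ be a weighted graph on $n$ vertices, where $\omega$ gives every pair of distinct vertices a weight in $[0,1]$ and non-edges have weight $0$. For $S\subseteq V$ and real $s\ge 0$ put
$$\operatorname{disp}(S)=\sum_{\{x,y\}\subseteq S}\omega(x,y),\qquad \operatorname{opt}_s(G)=\max_{|S|\le s}\operatorname{disp}(S).$$
The dispersion problem asks for a set attaining $\operatorname{opt}_s(G)$. For unweighted graphs it is the densest $s$-subgraph problem.

Arora, Karger and Karpinski [3] gave an approximation scheme for dense instances. Czygrinow [12] used the regularity lemma to reduce the problem to one of constant size, at the cost of an additive error $\eta n^2$. As he points out, this says nothing unless the optimum is of order $n^2$. We ask how far an arbitrary instance can be shrunk when the error is measured against the optimum itself.

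The simplest way to shrink an instance is to sample its vertices, as in Goldreich, Goldwasser and Ron [16]. For MAX-CUT with error $\varepsilon n^2$, a sample of $O(\varepsilon^{-4})$ vertices suffices [1,22]. This was recently lowered to the optimal $O(\varepsilon^{-2})$ [7,8,17], and Bei and Wu [7] cover constraint satisfaction problems of fixed arity and alphabet. Sparser instances are treated in [6,7,14]. In these bounds the error is measured against $n^2$ or the total weight of the instance. Both can be much larger than $\operatorname{opt}_s(G)$.

Sharp dependence on $\rho=s/n$ is known for cliques. Blais and Seth [9], improving on [13,16], showed that $\tilde O(\rho^3/\varepsilon^2)$ vertices distinguish graphs with a $\rho n$-clique from graphs in which every $\rho n$-set misses $\varepsilon n^2$ edges. Seth [23] allowed the clique to miss $\varepsilon n^2/\operatorname{polylog}(1/\varepsilon)$ edges, and left the fully tolerant case open. General results on distance estimation [11,15] apply to that case, but with a polynomial loss.

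In this paper we prove a sampling theorem with relative error that makes no assumption on $s$, the density or the degrees.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ have $n$ vertices and weights in $[0,1]$, let $s,m\in\{2,\dots,n\}$, and let $0<\eta\le1$. Let $Q$ be a uniformly random set of $m$ vertices, and put*
$$p=m/n,\qquad L=\ln(en/s)\,\min\{n/s,\ \ln(em)\}.$$

(i) *We have*
$$\mathbb E\,\bigl|p^{-2}\operatorname{opt}_{ps}(G[Q])-\operatorname{opt}_s(G)\bigr|\le\eta\operatorname{opt}_s(G)+\frac{CLs}{\eta p}.$$

(ii) *Let $T\subseteq Q$ with $|T|\le ps$ be chosen by any rule that may depend on $G$ and $Q$. A randomized algorithm, given $G,s,Q,T$, finds in $O(n^2)$ time a set $S^*$ of size $s$ such that*
$$\mathbb E\operatorname{disp}(S^*)\ge(1-\eta)\,p^{-2}\,\mathbb E\operatorname{disp}(T)-\frac{CLs}{\eta p}.$$
*The expectations include the choice of $Q$.*

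If an optimal set has average degree $d$, it is therefore enough to keep a fraction $p=O(L/(\eta^2d))$ of the vertices. By (ii), any exact or approximate algorithm may then be run on the sample.

To discuss optimality, let $\rho\in(0,1]$ be rational. Let $m^*(\rho,\delta,\eta)$ be the least $m$ for which the following holds whenever $n\ge m$ and $s=\rho n\ge2$ is an integer. Some randomized algorithm, shown only $G[Q]$, estimates $\operatorname{opt}_s(G)$ within a factor $1\pm\eta$, with probability at least $2/3$, for every $n$-vertex $G$ with $\operatorname{opt}_s(G)\ge\delta s^2$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $0<\delta,\eta\le c$,*
$$\frac{c}{\rho\delta\eta^2}\le m^*(\rho,\delta,\eta)\le\frac{C\ln(e/\rho)}{\rho\delta\eta^2}\,\min\Bigl\{\frac1\rho,\ \ln\frac e{\rho\delta\eta}\Bigr\}.$$
*If moreover $\rho\le\delta^2\eta^4$, then*
$$m^*(\rho,\delta,\eta)=\Theta\Bigl(\frac{\ln^2(1/\rho)}{\rho\delta\eta^2}\Bigr).$$
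*The lower bounds hold for unweighted graphs.*

Thus $m^*$ is determined up to a constant when $\rho$ is bounded below and when $\rho\le\delta^2\eta^4$. Between these ranges a logarithmic gap remains. For comparison, a bound of $O(\varepsilon^{-2})$ for error $\varepsilon n^2$ would give only $O(\rho^{-4}\delta^{-2}\eta^{-2})$.

**Corollary 3.** *Let $s=\rho n$ and $0<\varepsilon\le\rho^2$. The least number of edges whose addition to an unweighted graph creates an $s$-clique can be estimated within $\varepsilon n^2$, with probability at least $2/3$, from the subgraph induced by*
$$O\bigl(\rho^3\varepsilon^{-2}\ln(e/\rho)\ln(e/\varepsilon)\bigr)$$
*random vertices.*

This gives an $(\varepsilon_1,\varepsilon_2)$-tolerant tester for all $\varepsilon_1<\varepsilon_2$, for cliques and, by complementation, for independent sets.

The extension algorithm is a random-order greedy procedure in the spirit of Mathieu and Schudy [20]. The difficulty is that $T$ is chosen after the sample is seen. We overcome it with a comparison lemma that holds for all candidate solutions at once. Its proof combines chaining of mutual information [4] with a decomposition of a measure into concentrated pieces. The decomposition is close to that of Austin [5] and uses the envelope argument of [2]. The use of the contraction principle for sampling problems is due to Rudelson and Vershynin [22].

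Section 2 contains the comparison lemma, Section 3 the algorithm and the upper bounds, and Section 4 the lower bounds.

## 2. The comparison lemma

From now on $C$ denotes an absolute constant that may change from line to line, and $u_+=\max\{u,0\}$. We write $\mu(g)$ for the mean of $g$ under $\mu$. Entropy, relative entropy and mutual information are denoted by $H$, $\mathrm{KL}$ and $I$. We use the variational inequality
$$\mu(g)\le \mathrm{KL}(\mu\|\pi)+\ln\pi(e^g).\tag{1}$$

**Definition 4.** Fix $0<\rho\le1$. For a real function $h$ on a nonempty finite set $A$, let
$$\operatorname{top}(h,A)=\max\Bigl\{\sum_{v\in A}\alpha(v)h(v):\ \alpha\in[0,1]^A,\ \sum_{v\in A}\alpha(v)=\rho|A|\Bigr\}.$$

This is subadditive and positively homogeneous in $h$, and it is at least $\rho\sum_Ah$. For $h\ge0$,
$$\operatorname{top}(h,A)=\min_{\theta\ge0}\Bigl\{\rho|A|\theta+\sum_{v\in A}(h(v)-\theta)_+\Bigr\}.\tag{2}$$
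The minimum is attained at the $\lceil\rho|A|\rceil$-th largest value of $h$, which we call the *threshold* of $h$ on $A$. Using this $\theta$ we obtain, for $h\geq 0$, $P\subseteq A$ and $\lambda\ge1$,
$$\sum_{v\in P}h(v)\le\lambda\operatorname{top}(h,A)+(|P|-\lambda\rho|A|)_+\max_A h.\tag{3}$$

For the rest of this section fix a finite set $\Omega$, a probability measure $\pi$ on it, and $b\ge1$. Fix also a finite family $(\sigma_x)_{x\in\mathcal X}$ of probability measures on $\Omega$ with
$$\mathrm{KL}(\sigma_x\|\pi)\le b\qquad(x\in\mathcal X).$$
For a probability measure $\nu$ on $\mathcal X$ put $\sigma_\nu=\sum_x\nu(x)\sigma_x$.

**Definition 5.** The measure $\nu$ is *$\kappa$-stable* if $\mathrm{KL}(\sigma_{\nu'}\|\sigma_\nu)\le\kappa\,\mathrm{KL}(\nu'\|\nu)$ for every probability measure $\nu'$ on $\mathcal X$.

By the data processing inequality, every measure is $1$-stable.

**Lemma 6.** *Let $\kappa>0$.*

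1. *Every $\nu$ is a finite mixture $\sum_lp_l\nu_l$ of $\kappa$-stable measures with*
$$\kappa\sum_lp_l\,\mathrm{KL}(\nu_l\|\nu)\le\sum_lp_l\,\mathrm{KL}(\sigma_{\nu_l}\|\sigma_\nu).$$
2. *If $\nu$ is $\kappa$-stable, $\nu=\sum_lp_l\nu_l$ is any finite mixture, and $f:\Omega\to[0,1]$, then*
$$\sum_lp_l\exp\Bigl(\bigl(\sqrt{\sigma_{\nu_l}(f)}-\sqrt{\sigma_\nu(f)}\bigr)^2/(2\kappa)\Bigr)\le3.$$

**Proof.** Put $\Psi(\nu)=\kappa H(\nu)-H(\sigma_\nu)$. Every mixture $\nu=\sum_lp_l\nu_l$ satisfies
$$\sum_lp_l\Psi(\nu_l)-\Psi(\nu)=\sum_lp_l\bigl[\mathrm{KL}(\sigma_{\nu_l}\|\sigma_\nu)-\kappa\,\mathrm{KL}(\nu_l\|\nu)\bigr].\tag{4}$$
The convex hull of the graph of $\Psi$ is compact, so some finite mixture with positive coefficients maximizes (4). The trivial mixture shows that the maximum is nonnegative, which is the inequality in part 1.

To check stability, let $\nu'$ be supported inside the support of $\nu_l$. For small $t>0$ write $\nu_l=t\nu'+(1-t)\nu''$. Then $\mathrm{KL}(\nu''\|\nu_l)=O(t^2)$. Splitting $\nu_l$ in this way cannot increase (4), so
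$$t\bigl[\mathrm{KL}(\sigma_{\nu'}\|\sigma_{\nu_l})-\kappa\,\mathrm{KL}(\nu'\|\nu_l)\bigr]\le O(t^2).$$
Letting $t\to0$ shows that $\nu_l$ is $\kappa$-stable.

For part 2, the triangle inequality and the standard bound on the Hellinger distance give
$$\bigl(\sqrt{\sigma'(f)}-\sqrt{\sigma(f)}\bigr)^2\le\sum_{z\in\Omega}\bigl(\sqrt{\sigma'(z)}-\sqrt{\sigma(z)}\bigr)^2\le\mathrm{KL}(\sigma'\|\sigma).$$
Let $W_l=\sqrt{\sigma_{\nu_l}(f)}-\sqrt{\sigma_\nu(f)}$. Suppose that the indices with $W_l\ge u>0$ have total weight $q>0$, and let $\nu'$ be their normalized mixture. Then $\nu'\le\nu/q$, and so
$$u^2\le\mathrm{KL}(\sigma_{\nu'}\|\sigma_\nu)\le\kappa\ln(1/q).$$
The same argument applies to $W_l\le-u$. Hence the indices with $|W_l|\ge u$ have weight at most $2e^{-u^2/\kappa}$, and integration gives the bound $3$. $\square$

Below, $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ is a vector of independent uniform signs.

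**Lemma 7.** *Let $f_1,\dots,f_N:\Omega\to[0,1]$, put $y_i(x)=\sigma_x(f_i)$, and let $\theta\ge0$ and $M>0$. Suppose that $\sum_{i:\,y_i(x)>\theta}y_i(x)\le M$ for every $x$. Then*
$$\mathbb E\max_x\sum_{i=1}^N\epsilon_i(y_i(x)-\theta)_+\le C\sqrt{Mb\ln(eN)}.$$

**Proof.** Put $\phi_i=(y_i-\theta)_+$ and $\phi=(\phi_1,\dots,\phi_N)$, and let $X=X(\epsilon)$ attain the maximum. For a random scalar or vector $\xi$, write $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$.

We reveal $X$ in stages. Let $\ell=\lceil\log_4N\rceil$. For $j=1,\dots,\ell$, let $\nu$ be the law of $X$ given $Y_1,\dots,Y_{j-1}$, and decompose it by Lemma 6 with $\kappa=4^{-j}$. Using fresh randomness, set $Y_j=l$ with probability $p_l\nu_l(X)/\nu(X)$. Finally set $Y_{\ell+1}=X$. For $0\le j\le\ell$, the law of $X$ given $Y_{\le j}$ is $4^{-j}$-stable.

Let $\epsilon^j,\phi^j,\sigma^j$ be the conditional expectations of $\epsilon,\phi(X),\sigma_X$ given $Y_{\le j}$, and put $r_j=\|\phi(X)-\phi^j\|$. Since $\mathbb E\epsilon=0$ and $\|\phi^j-\phi^{j-1}\|\le r_{j-1}$,
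$$\mathbb E\langle\epsilon,\phi(X)\rangle=\sum_{j=1}^\ell\mathbb E\langle\epsilon^j,\phi^j-\phi^{j-1}\rangle+\mathbb E\langle\epsilon,\phi(X)-\phi^\ell\rangle\le\sum_{j=1}^\ell\|\epsilon^j\|r_{j-1}+\sqrt N\,r_\ell.\tag{5}$$

We first bound $\|\epsilon^j\|$. The numbers
$$b_j=\mathbb E\,\mathrm{KL}(\sigma^j\|\sigma^{j-1})=\mathbb E\,\mathrm{KL}(\sigma^j\|\pi)-\mathbb E\,\mathrm{KL}(\sigma^{j-1}\|\pi)$$
have sum at most $b$. By Lemma 6, $I(X;Y_j\mid Y_{<j})\le4^jb_j$ for $j\le \ell$. Pinsker's inequality, independence of the signs and data processing give
$$\|\epsilon^j\|^2\le2\sum_{i=1}^NI(\epsilon_i;Y_{\le j})\le2I(\epsilon;Y_{\le j})\le2I(X;Y_{\le j}).$$
Therefore
$$\|\epsilon^j\|\le\sqrt2\sum_{i=1}^j2^i\sqrt{b_i}.\tag{6}$$

To bound $r_j$, draw an index $R\in\{0,\dots,N\}$ from $X$ with fresh randomness. Each $i$ with $y_i(X)>\theta$ gets probability $y_i(X)/M$, and $0$ gets the rest. Put $f_0=0$ and $y_0=0$. The numbers $a_j=I(R;Y_j\mid Y_{<j})$, $1\le j\le\ell+1$, have sum at most $\ln(N+1)$.

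Let $z_i^j=\sqrt{\sigma^j(f_i)}$. Given $Y_{<j}$, apply (1) to the joint law of $(R,Y_j)$ and the product of its marginals, with $g=4^{j-1}(z_R^j-z_R^{j-1})^2/2$. By part 2 of Lemma 6, $e^g$ has mean at most $3$ under the product. Averaging over $Y_{<j}$ yields
$$\|z_R^j-z_R^{j-1}\|\le3\cdot2^{-j}\sqrt{1+a_j}.\tag{7}$$

Given $Y_{\le j}$, let $X'$ be a copy of $X$ independent of $(X,R)$. By symmetry,
$$r_j^2=\mathbb E\sum_i(\phi_i(X)-\phi_i(X'))_+^2.$$
The $i$th term vanishes unless $y_i(X)>\max\{\theta,y_i(X')\}$. In that case it is at most $4y_i(X)\bigl(\sqrt{y_i(X)}-\sqrt{y_i(X')}\bigr)^2$. Hence
$$r_j\le2\sqrt M\,\bigl\|\sqrt{y_R(X)}-\sqrt{y_R(X')}\bigr\|.$$
Here $\sqrt{y_R(X)}=z_R^{\ell+1}$. Since $X'$ and $R$ are conditionally independent, Lemma 6 and Jensen's inequality give $\|z_R^j-\sqrt{y_R(X')}\|\le2\cdot2^{-j}$. Telescoping with (7), we obtain
$$r_j\le C\sqrt M\sum_{l=j+1}^{\ell+1}2^{-l}\sqrt{1+a_l}.\tag{8}$$

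By (8), the last term of (5) is at most $C\sqrt{M\ln(eN)}$. By (6) and (8), the remaining sum is at most
$$C\sqrt M\sum_{i\le j\le l}2^{i-l}\sqrt{b_i(1+a_l)}\le C\sqrt M\sum_{u\ge0}(u+1)2^{-u}\sum_i\sqrt{b_i(1+a_{i+u})}.$$
By the Cauchy–Schwarz inequality, each inner sum is at most $\sqrt{b(\ell+1+\ln(N+1))}$. $\square$

The next proof uses two known facts about random signs.

* *Concentration* [10, Theorem 6.10]. If $F$ is convex and $1$-Lipschitz in the Euclidean norm, then $\Pr(F(\epsilon)>\mathbb EF(\epsilon)+u)\le e^{-u^2/8}$ for $u>0$.
* *Contraction* [21, Lemma 5]. If $\varphi$ is $1$-Lipschitz and $g_0,\dots,g_N$ are bounded functions on a common set, then
$$\mathbb E\sup\Bigl(g_0+\sum_i\epsilon_i\varphi(g_i)\Bigr)\le\mathbb E\sup\Bigl(g_0+\sum_i\epsilon_ig_i\Bigr).$$

**Lemma 8** (Comparison lemma). *Let $|U|=2N$, let $f_u:\Omega\to[0,1]$ for $u\in U$, and put $h_x(u)=\sigma_x(f_u)$. Let $A$ be a uniformly random $N$-subset of $U$, and let $A'=U\setminus A$. For $0<\gamma\le1$,*
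$$\mathbb E\max_x\bigl[(1-\gamma)\operatorname{top}(h_x,A)-(1+\gamma)\operatorname{top}(h_x,A')\bigr]\le\frac{Cb}\gamma\min\Bigl\{\frac1\rho,\ \ln(eN)\Bigr\}.$$

**Proof.** Generate $A$ by splitting $U$ at random into pairs $(u_i,u_i')$, and taking $u_i$ if $\epsilon_i=1$ and $u_i'$ otherwise. Fix the pairs. Define
$$\Delta_x(\theta)=\sum_A(h_x-\theta)_+-\sum_{A'}(h_x-\theta)_+=\sum_i\epsilon_i\bigl[(h_x(u_i)-\theta)_+-(h_x(u_i')-\theta)_+\bigr]$$
and
$$M_x(\theta)=\sum_{u\in U:\ h_x(u)>\theta}h_x(u),\qquad Z=\sup_{x,\ \theta\ge0}\frac{|\Delta_x(\theta)|}{\sqrt{1+M_x(\theta)}}.$$
We claim that
$$\mathbb EZ^2\le Cb\ln(eN).\tag{9}$$
For $\theta\in\{0,1/N,\dots,1\}$, $M\in\{1,\dots,2N+1\}$ and either sign, consider
$$M^{-1/2}\max\{\pm\Delta_x(\theta):M_x(\theta)\le M\},$$
omitting empty families. By two applications of Lemma 7, its mean is at most $C\sqrt{b\ln(eN)}$. It is a convex $1$-Lipschitz function of $\epsilon$, since the squared coefficients of $\Delta_x(\theta)$ sum to at most $M_x(\theta)$. Rounding $\theta\le 1$ up to a multiple of $1/N$ changes $\Delta_x$ by at most $1$ and does not increase $M_x$. So $Z$ exceeds the largest of these $O(N^2)$ variables by at most $1$. Concentration and the union bound give (9).

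Now fix $x$ and $A$. Write $\tau=\operatorname{top}(h_x,A)$, $\tau'=\operatorname{top}(h_x,A')$ and $W=Z\sqrt{1+\tau+\tau'}$. Let $\theta'$ be the threshold of $h_x$ on $A'$. For $j\ge2$, let $\theta_j$ be the larger of $\theta'$ and the $\lceil2^j\rho N\rceil$-th largest value of $h_x$ on $U$, a missing value being read as $0$. The sequence $\theta_j$ is nonincreasing and eventually equals $\theta'$.

At most $2^j\rho N$ values exceed $\theta_j$. Thus (3) gives $M_x(\theta_j)\le2^j(\tau+\tau')$, and so $|\Delta_x(\theta_j)|\le2^{j/2}W$. If $\theta_{j+1}<\theta<\theta_j$, then at least $2^j\rho N$ values exceed $\theta$, and at most $\rho N$ of them come from $A'$. On this interval $\Delta_x$ therefore has slope at most $-2^{j-1}\rho N$. It follows that
$$\rho N(\theta_j-\theta_{j+1})\le2^{1-j}\bigl(\Delta_x(\theta_{j+1})-\Delta_x(\theta_j)\bigr)\le5\cdot2^{-j/2}W.$$
Summing over $j\geq 2$ gives $\rho N(\theta_2-\theta')\le9W$. By (2),
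$$\tau\le\rho N\theta_2+\sum_{A'}(h_x-\theta_2)_++\Delta_x(\theta_2)\le\tau'+11W\le\tau'+\gamma(1+\tau+\tau')+31Z^2/\gamma.$$
Together with (9), this proves the bound with $\ln(eN)$.

For the bound with $1/\rho$, note that (2) gives $\tau-\tau'\le\Delta_x(\theta')$ and $\tau'\ge\rho N\theta'$. Also $\tau+\tau'\ge\rho\sum_Uh_x$. With $\beta=\gamma\rho/3$, it follows that
$$(1-\gamma)\tau-(1+\gamma)\tau'\le\Delta_x(\theta')-\beta\sum_U(h_x+\theta').$$
We treat the points $u_i$ and the points $u_i'$ separately. By contraction, the former contribute at most
$$\mathbb E\max_{x,\ 0\le\theta\le1}\sum_i\bigl[\epsilon_i(h_x(u_i)-\theta)-\beta(h_x(u_i)+\theta)\bigr]=\mathbb E\max_x\sigma_x(g)+\mathbb E\Bigl(\sum_i(-\epsilon_i-\beta)\Bigr)_+,$$
where $g=\sum_i(\epsilon_i-\beta)f_{u_i}$. For $a\in[0,1]$ we have $\mathbb Ee^{2\beta(\pm\epsilon_i-\beta)a}\le1$. Hence the first term is at most $b/(2\beta)$, by (1) and Jensen's inequality. The second is at most $1/(2\beta)$, since $u_+\le e^{2\beta u}/(2\beta)$. The points $u_i'$ are handled in the same way. $\square$

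## 3. Algorithm

Let $\rho=s/n$. For $v\notin S$ write $\deg_S(v)=\sum_{u\in S}\omega(u,v)$.

**Algorithm**

1. Set $Q_m=Q$ and $S_m=T$.
2. For $t=m,\dots,n-1$, let $R_t=V\setminus Q_t$ and find $\alpha$ attaining $\operatorname{top}(\deg_{S_t},R_t)$. Choose $v\in R_t$ uniformly and set $Q_{t+1}=Q_t\cup\{v\}$. With probability $\alpha(v)$ set $S_{t+1}=S_t\cup\{v\}$. Otherwise set $S_{t+1}=S_t$.
3. If $|S_n|>s$, return a uniformly random $s$-subset of $S_n$. Otherwise return any $s$-set containing $S_n$.

Each round needs one linear-time selection and one update of the degrees. With unit-cost arithmetic and random choices, the time is $O(n^2)$.

Each $Q_t$ is a uniformly random $t$-set. Whatever the past, a round adds a vertex with probability exactly $\rho$. Since $|T|\le\rho m$, we get
$$\mathbb E|S_t|\le\rho t,\qquad\mathbb E(|S_t|-\rho t)_+^2\le\rho t.\tag{10}$$

Lemma 9 bounds the loss in step 3, and Lemma 10 the gain in one round of step 2.

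**Lemma 9.** *Let $k\ge0$ be an integer and $\gamma>0$. Let $S'=S$ if $|S|\le k$, and otherwise let $S'$ be a uniformly random $k$-subset of $S$. Then*
$$\mathbb E\operatorname{disp}(S')\ge(1-\gamma)\operatorname{disp}(S)-(|S|-k)_+^2/\gamma.$$

**Proof.** Suppose $|S|>k$, and put $u=(|S|-k)/|S|$. Each pair is lost with probability at most $2u\le\gamma+u^2/\gamma$, and $\operatorname{disp}(S)\le|S|^2$. $\square$

Put
$$e_t=\mathbb E\operatorname{disp}(S_t),\qquad N_t=\min\{\lfloor t/2\rfloor,\ n-t\},\qquad L_t=\ln(e/\rho)\min\{1/\rho,\ \ln(et)\}.$$

**Lemma 10.** *For $m\le t<n$ and every $\gamma>0$,*
$$e_{t+1}-e_t\ge(1-4\gamma)\frac{2e_t}{t-1}-\frac{C\rho tL_t}{\gamma N_t}.$$

**Proof.** The left side equals
$$g=\mathbb E\operatorname{top}(\deg_{S_t},R_t)/(n-t).$$
It is nonnegative, so we may assume $\gamma\le1$. Write $N=N_t$ and $\lambda=1-N/t\ge1/2$.

Given $Q_t$ and $S_t$, choose independent uniform $N$-subsets $A\subseteq Q_t$ and $A'\subseteq R_t$. Put $B=Q_t\setminus A$, $P=S_t\cap A$ and $J=S_t\cap B$. Let $\mathcal E$ be the event $|S_t|\le2\rho t$. We pass from $e_t$ to $g$ in three steps.

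First, outside $\mathcal E$ we have $\operatorname{disp}(S_t)\le2(|S_t|-\rho t)^2$. A pair in $S_t$ is split between $P$ and $J$ with probability $2\lambda N/(t-1)$. So (10) gives
$$\frac{2\lambda N}{t-1}(e_t-2\rho t)\le\mathbb E\,\mathbf 1_{\mathcal E}\sum_{v\in P}\deg_J(v).$$
Given $S_t$, the size $|P|$ is hypergeometric, with mean $|S_t|N/t$ and variance at most its mean. By (10), $\mathbb E(|P|-\rho N)_+^2\le3\rho N$. The inequality $(u-a)_+\le u_+^2/(4a)$ then gives $\mathbb E(|P|-(1+\gamma)\rho N)_+\le1/\gamma$. On $\mathcal E$ we have $\deg_J\le2\rho t$, so (3) yields
$$\frac{2\lambda N}{t-1}e_t\le(1+\gamma)\,\mathbb E\,\mathbf 1_{\mathcal E}\operatorname{top}(\deg_J,A)+\frac{C\rho t}\gamma.\tag{11}$$

Second, condition only on $B$ and $U=A\cup A'$. Then $A$ is a uniformly random half of $U$. We apply Lemma 8 with the following data.

* $\Omega=B\cup\{*\}$, with $\pi(*)=1/2$ and the remaining mass of $\pi$ uniform on $B$.
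* $\mathcal X$ consists of all $x\subseteq B$ with $|x|\le2\rho t$. The measure $\sigma_x$ gives mass $1/(2\rho t)$ to each element of $x$ and the rest to $*$.
* $f_u(v)=\omega(u,v)$ for $v\in B$, and $f_u(*)=0$.

Then $h_x=\deg_x/(2\rho t)$ and $\sigma_x\le(e/\rho)\pi$, so we may take $b=\ln(e/\rho)$. The maximum in Lemma 8 is nonnegative because $\emptyset\in\mathcal X$. On $\mathcal E$ we have $J\in\mathcal X$, however $J$ depends on $A$. Hence
$$(1-\gamma)\,\mathbb E\,\mathbf 1_{\mathcal E}\operatorname{top}(\deg_J,A)\le(1+\gamma)\,\mathbb E\operatorname{top}(\deg_J,A')+\frac{C\rho tL_t}\gamma.\tag{12}$$

Third, given $Q_t$, $S_t$ and $A$, the set $A'$ is uniform in $R_t$. Using in (2) the threshold of $\deg_J$ on $R_t$, we get
$$\mathbb E\operatorname{top}(\deg_J,A')\le\frac N{n-t}\,\mathbb E\operatorname{top}(\deg_J,R_t).$$
Now condition on $Q_t$ and $S_t$. For $v\in R_t$, the variable $\deg_J(v)$ is a sum of numbers in $[0,1]$ sampled without replacement, and its mean is $\lambda\deg_{S_t}(v)$. By [18, Theorem 4], its moment generating function is at most that for sampling with replacement. Since $e^\gamma-1\le\gamma(1+\gamma)$, the function $\xi=\deg_J-(1+\gamma)\lambda\deg_{S_t}$ satisfies $\mathbb Ee^{\gamma\xi(v)}\le1$. Two applications of Jensen's inequality give
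$$\mathbb E\,\frac{\operatorname{top}(\xi,R_t)}{\rho(n-t)}\le\frac1\gamma\,\mathbb E\ln\Bigl(\frac1{\rho(n-t)}\sum_{v\in R_t}e^{\gamma\xi(v)}\Bigr)\le\frac{\ln(1/\rho)}\gamma.$$
By subadditivity, after removing the conditioning,
$$\mathbb E\operatorname{top}(\deg_J,A')\le(1+\gamma)\lambda Ng+\frac{\rho N\ln(1/\rho)}\gamma.\tag{13}$$

Combining (11)–(13) and dividing by $\lambda N$, we obtain
$$(1-\gamma)\frac{2e_t}{t-1}\le(1+\gamma)^3g+\frac{C\rho tL_t}{\gamma N}.$$
Finally, $(1-\gamma)(1+\gamma)^{-3}\ge1-4\gamma$. $\square$

**Proof of Theorem 1.** We begin with (ii). Put $u_t=e_t/\binom t2$, and apply Lemma 10 with $\gamma\sqrt{m/N_t}$ in place of $\gamma$. Since $2e_t/(t-1)=tu_t$ and $\binom{t+1}2=\binom t2+t$,
$$u_{t+1}\ge\Bigl(1-\frac{8\gamma\sqrt m}{(t+1)\sqrt{N_t}}\Bigr)u_t-\frac{C\rho L_t}{\gamma\sqrt m\,(t+1)\sqrt{N_t}}.\tag{14}$$
We have $L_t\le L(1+\ln(t/m))$ and
$$\sum_{t=m}^{n-1}\frac{1+\ln(t/m)}{(t+1)\sqrt{N_t}}\le\frac C{\sqrt m}.$$
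Indeed, for the terms with $N_t=\lfloor t/2\rfloor\ge t/3$ this follows by comparison with an integral. The other terms have $t>2n/3$ and $N_t=n-t$, and they sum to at most $3(1+\ln(n/m))/\sqrt n\le6/\sqrt m$.

Iterating (14), we find an absolute constant $C_1$ such that, when $C_1\gamma\le1$,
$$u_n\ge(1-C_1\gamma)u_m-\frac{C\rho L}{\gamma m}.$$
Since $\binom n2/\binom m2\ge p^{-2}$ and $\rho n^2/m=s/p$, this gives
$$e_n\ge(1-C_1\gamma)p^{-2}e_m-\frac{CLs}{\gamma p}.$$
By Lemma 9 and (10), $\mathbb E\operatorname{disp}(S^*)\ge(1-\gamma)e_n-s/\gamma$. Taking $\gamma=\eta/(C_1+1)$ proves (ii).

For (i), write $D=\operatorname{opt}_s(G)$, $k=ps$, $Z=p^{-2}\operatorname{opt}_k(G[Q])$ and $\gamma=\eta/6$. If $k<1$, then $Z=0$ and $D\le s^2\le s/p$. So assume $k\ge1$. Applying (ii) to an optimal $T$, with $\gamma$ in place of $\eta$, gives
$$\mathbb EZ\le(1+2\gamma)D+\frac{CLs}{\gamma p}.\tag{15}$$

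Let $S$ be an optimal $s$-set and $Y=\operatorname{disp}(S\cap Q)$. Then $0\le p^2D-\mathbb EY\le p^2D/m\le k$. The events that two disjoint pairs lie in $Q$ have nonpositive covariance, so
$$\operatorname{Var}Y\le p^2D+p^3\sum_{v\in S}\deg_{S\setminus\{v\}}(v)^2\le p^2D+2p^3sD\le3kp^2D.$$
Consequently
$$\mathbb E(p^2D-Y)_+\le k+\sqrt{3kp^2D}\le\gamma p^2D+2k/\gamma.$$
By Lemma 9, $p^2Z\ge(1-\gamma)Y-(|S\cap Q|-\lfloor k\rfloor)_+^2/\gamma$, and the last square has mean at most $k+1$. Therefore
$$\mathbb E(D-Z)_+\le2\gamma D+\frac{Cs}{\gamma p}.\tag{16}$$
Since $|Z-D|=(Z-D)+2(D-Z)_+$, part (i) follows from (15) and (16). $\square$

**Proof of the upper bound in Theorem 2 and of Corollary 3.** If $D=\operatorname{opt}_s(G)\ge\delta s^2$, then $s/p\le D/(\rho\delta m)$. Apply Theorem 1(i) with $\eta/6$. The expected error is at most $\eta D/3$ once $m\ge CL/(\rho\delta\eta^2)$. The stated upper bound satisfies this condition if its constant is large enough, because $\ln(em)$ grows only logarithmically with that constant. Markov's inequality gives success probability $2/3$.

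In Corollary 3 the quantity to be estimated is $\binom s2-\operatorname{opt}_s(G)$. Apply Theorem 1(i) with $\eta=\varepsilon/(6\rho^2)$. Since $\operatorname{opt}_s(G)\le\rho^2n^2$, the expected error is at most
$$\Bigl(\frac\varepsilon6+\frac{CL\rho^3}{\varepsilon m}\Bigr)n^2.$$
For $m$ of the stated order this is at most $\varepsilon n^2/3$, and Markov's inequality applies again. If that $m$ exceeds $n$, we read the whole graph. $\square$

## 4. Lower bounds

Both lower bounds in Theorem 2 use the same kind of random graph. Fix a finite set of types, a distribution $\mu$ on it, and a symmetric function $w$ on pairs of types with values in $[0,1]$. Give the $n$ vertices independent types from $\mu$, and join each pair independently with the probability given by $w$.

As $n\to\infty$, the type frequencies converge to $\mu$. By Hoeffding's inequality and the union bound, with high probability every $\operatorname{disp}(S)$ is within $O(n^{3/2})$ of its mean given the types. Hence $2\operatorname{opt}_s(G)/s^2$ converges in probability to
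$$\operatorname{val}(\mu)=\max\Bigl\{\sum_{i,j}\alpha(i)\alpha(j)w(i,j):\ \alpha\text{ a probability vector},\ \alpha\le\mu/\rho\Bigr\}.$$

Suppose that $\operatorname{val}(\mu_0)>2\delta$, and that every member of a finite family $(\mu_x)$ satisfies
$$(1-\eta)\operatorname{val}(\mu_x)>(1+\eta)\operatorname{val}(\mu_0).\tag{17}$$
The graph $G[Q]$ is a randomized function of $m$ independent types. If an estimator succeeds for all $n$, then $\mu_0^{\otimes m}$ and the uniform mixture of the measures $\mu_x^{\otimes m}$ are at total variation distance at least $1/3$. The $\chi^2$-divergence of the mixture from $\mu_0^{\otimes m}$ is then at least $4/9$. That is, for independent uniform $x,x'$,
$$\mathbb E_{x,x'}\Bigl(\sum_i\frac{\mu_x(i)\mu_{x'}(i)}{\mu_0(i)}\Bigr)^m\ge\frac{13}9.\tag{18}$$

Throughout this section, $\delta$ and $\eta$ are at most a sufficiently small absolute constant.

**Lemma 11.** $m^*(\rho,\delta,\eta)=\Omega\bigl(1/(\rho\delta\eta^2)\bigr)$.

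**Proof.** There are two types, hubs and non-hubs. Put $w=0$ for two non-hubs and $w=1$ otherwise. If hubs have probability $a\rho$ with $a\le1/2$, the value is $2a-a^2$.

Take $a=2\delta$ for $\mu_0$ and $a=2\delta(1+8\eta)$ for a single alternative. The first value is at least $3\delta$, and the second is at least $1+4\eta$ times the first. So (17) holds. The left side of (18) is at most $(1+256\rho\delta\eta^2)^m$, which gives the bound. $\square$

In the second construction, some extra mass is hidden on a few types. It raises the optimum, but a small sample cannot tell it from random fluctuation.

**Lemma 12.** *If $\rho\le\delta^2\eta^4$, then $m^*(\rho,\delta,\eta)=\Omega\bigl(\ln^2(1/\rho)/(\rho\delta\eta^2)\bigr)$.*

**Proof.** Put
$$\Lambda=\ln\frac1\rho,\qquad a=4\delta,\qquad r=\Bigl\lfloor\frac\Lambda{a(40\eta)^2}\Bigr\rfloor,\qquad q=\Bigl\lceil\frac{2^{12}}\rho\Bigr\rceil,\qquad\zeta=\sqrt{\frac\Lambda{ar}}.$$
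Since $\delta$ and $\eta$ are small, we have $\Lambda\ge48$, $a\le1/2$ and $40\eta\le\zeta\le80\eta\le1$.

The types are the *cells* $i\in\{1,\dots,r\}\times\{1,\dots,q\}$ and all *sets* $z$ of cells. For a cell and a set put $w(i,z)=\mathbf 1[i\in z]$. All other pairs have $w=a$.

Under $\mu_0$, with probability $1/2$ the type is a uniform cell. Otherwise it is a random set containing each cell independently with probability $a$. For $x\in\{1,\dots,q\}^r$, let $\mu_x=(1-\rho)\mu_0+\rho\,\upsilon_x$, where $\upsilon_x$ is uniform on the $r$ cells $(j,x_j)$.

The objective value of a probability vector $\alpha$ is
$$a+2\sum_z\alpha(z)F(z),\qquad\text{where }F(z)=\sum_{\text{cells }i}\alpha(i)\bigl(\mathbf 1[i\in z]-a\bigr).$$
Taking $\alpha=\mu_0$ shows that $\operatorname{val}(\mu_0)\ge a>2\delta$.

We first bound $\operatorname{val}(\mu_0)$ from above. Let $\alpha\le\mu_0/\rho$, and put $K=2^{12}r$ and $\beta=\zeta/64$, so that $a\beta^2K=\Lambda$. Every cell has $K\alpha(i)\le1$. Since $e^u-1-u\le u^2$ on $[0,1]$, the random set $z$ satisfies $\mathbb Ee^{\beta KF(z)}\le e^{a\beta^2K}=1/\rho$. Apply Jensen's inequality to $\alpha$, with $F$ taken to be $0$ on cells. It gives
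$$\exp\Bigl(\beta K\sum_z\alpha(z)F(z)\Bigr)\le1+\frac1{2\rho^2}\le e^{2\Lambda}.$$
Hence $\sum_z\alpha(z)F(z)\le2a\beta$, and
$$\operatorname{val}(\mu_0)\le a(1+\zeta/16).$$

To bound $\operatorname{val}(\mu_x)$ from below, we use the reverse Chernoff bound of Klein and Young [19]. If $0<a,u\le1/2$ and $u^2ar\ge3$, then
$$\Pr\bigl(\operatorname{Bin}(r,a)\ge(1+u)ar\bigr)\ge e^{-9u^2ar}.$$
Take $u=\zeta/4$, so that $u^2ar=\Lambda/16$. A random set then contains at least $(1+\zeta/4)ar$ of the cells $(j,x_j)$ with probability at least $\rho^{9/16}\ge2\rho$. So some $\alpha\le\mu_x/\rho$ puts total mass $1/2$ on such sets and mass $1/(2r)$ on each cell $(j,x_j)$. On these sets $F\ge a\zeta/8$, and therefore
$$\operatorname{val}(\mu_x)\ge a(1+\zeta/8).$$
Since $40\eta\le\zeta\le1$, condition (17) holds.

It remains to estimate the left side of (18). The number $O$ of coordinates in which $x$ and $x'$ agree has law $\operatorname{Bin}(r,1/q)$, and the inner sum in (18) equals $1+\rho^2(2qO/r-1)$. With $\lambda=2m\rho^2q/r$, the left side of (18) is at most
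$$\mathbb Ee^{\lambda O}\le\exp(re^\lambda/q).$$
Suppose that $m\le2^{-16}r\Lambda/\rho$. Since $\rho q\le2^{13}$, we have $e^\lambda\le\rho^{-1/4}$. Also $r\le\Lambda/(\delta\eta^2)\le\Lambda\rho^{-1/2}$. Thus
$$re^\lambda/q\le2^{-12}\Lambda\rho^{1/4}\le2^{-11},$$
which contradicts (18). Hence $m^*>2^{-16}r\Lambda/\rho=\Omega\bigl(\Lambda^2/(\rho\delta\eta^2)\bigr)$. $\square$

When $\rho\le\delta^2\eta^4$, we have $\ln(e/(\rho\delta\eta))=O(\ln(1/\rho))$. Lemma 12 therefore matches the upper bound of Section 3, and the proof of Theorem 2 is complete.
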